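# Learning Mixed Ordinal and Exponential Family Causal DAGs in Near-Quadratic Time at the Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a linear parametric model (LPM) whose edges join ordered-logit nodes to exponential-family nodes. Such a graph is known to be identifiable from the population law once its skeleton is supplied. We give an algorithm that recovers the skeleton, the orientations and the weights from $n$ samples on $d$ nodes. For bounded degree and bounded parameters it runs in time $nd^2\operatorname{polylog} n$, so the exponent of $d$ does not depend on the degree. It assumes neither faithfulness nor a minimum edge strength. With high probability it reports no false edge and no false direction, finds every edge of weight at least $C(\log d/n)^{1/2}$, and orients every edge of weight at least $C(\log d/n)^{1/4}$. For infinite supports a polylogarithm of $n$ is added to $\log d$. Converses show that both thresholds are optimal, the second even when the skeleton is known. The adjacency algorithm extends to triangle-free networks with arbitrary unknown monotone conditionals on finite supports, including layered sigmoid belief networks.

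## 1 Introduction

Observational records in epidemiology and the social sciences mix ordinal scales with counts and continuous measurements. Mishra and Mitra (2026) model such records by a **linear parametric model (LPM)**, in which each node has its own conditional family and depends on a weighted sum of its parents. They prove that an edge between an ordered-logit node and an exponential-family node can be oriented at every parameter value. Their result concerns the population law and takes the skeleton as given. They leave consistency open, and they suggest that the linear predictor should permit efficient algorithms.

Two obstacles separate their theorem from a guarantee on data. The first is computational. Conditional on all other nodes, a node interacts nonlinearly with the other parents of its children. Regressing it on the rest is therefore misspecified, while an exhaustive search over neighborhoods costs $d^{\Omega(\Delta)}$ at degree $\Delta$. The second is statistical. The two orientations of an edge approach each other as its weight tends to zero, and errors caused by overlooked weak edges could accumulate along the graph.

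This paper removes both obstacles. Its contributions are as follows.

1. We give a near-quadratic-time algorithm that recovers adjacencies, orientations and weights, uniformly over all bounded parameter values (Theorem 1).
2. We prove matching converses (Theorem 2). At edge strength $w$, the skeleton costs $w^{-2}\log d$ samples and the orientations cost $w^{-4}\log d$.
3. We show that the adjacency guarantee needs only the linear predictor, monotone likelihood ratios and the absence of triangles (Theorem 3). It therefore covers binary nodes, probit links and unknown families.

The main idea is to let each node borrow the current neighborhoods of other nodes as blocks of candidate predictors. The algorithm never identifies a sink or a topological order. Correctness nevertheless spreads from the sinks to the roots, and a second-order argument prevents any loss of accuracy along the way.

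### 1.1 Notation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a DAG on $d\ge2$ nodes, with parent sets $\mathcal P(k)$ and weight matrix $\mathbf W=(w_{ak})$. The linear predictor of node $k$ is $t_k=\sum_{a\in\mathcal P(k)}w_{ak}X_a$. A *neighbor* is a parent or a child.

For $I\subset\mathcal V$, we write $X_{-I}$ for the variables outside $I$. The *blanket* $\mathcal B(I)$ consists of the nodes outside $I$ that are neighbors of, or share a child with, a node of $I$. The norm $\|\cdot\|$ of a random quantity is its $L^2$ norm under the true law, and $\sigma$ is the logistic function.

### 1.2 Related Works

Ni and Mallick (2022) proved generic identifiability for a pair of ordinal variables. Mishra, Wang, Johnson and Mitra (2026) treated ordinal–exponential family pairs and proposed a continuous optimization method without a recovery guarantee. Our orientation step is a quantitative version of the curvature argument of Mishra and Mitra (2026).

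Deng, Lee and Aragam (2026) give finite-sample guarantees for generalized linear DAGs. These concern the global minimizer of a nonconvex program, and they require a minimum signal, a likelihood gap and a sample size polynomial in $d$. Polynomial-time methods are known under variance or dispersion conditions that reveal the causal order (Ghoshal and Honorio, 2017; Park and Raskutti, 2018; Rajendran et al., 2021). An ordinal node with unknown cutpoints has an unrestricted marginal and need not satisfy such conditions.

The PC algorithm takes time $d^{O(\Delta)}$ and is uniformly consistent under strong faithfulness (Kalisch and Bühlmann, 2007), which is restrictive (Uhler et al., 2013). Under faithfulness alone, uniform consistency is impossible in general (Robins et al., 2003). Spirtes and Zhang (2014) obtain it under a triangle condition, for an estimator that may answer "unknown". Zhao (2026) studies the local cost of a weak edge for honest confidence intervals.

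The closest algorithmic work is that of Bresler (2015), who learns bounded-degree Ising models in near-quadratic time. We take two ideas from it: grow a superset of the neighborhood until a bounded potential stops increasing, and correlate a node with the missing part of its linear predictor. That argument needs pairwise interactions. Viewed as a Markov random field, an LPM has interactions of order up to $\Delta+1$, for which general algorithms take time $d^{\Theta(\Delta)}$ (Klivans and Meka, 2017; Hamilton et al., 2017). We also use the product form of the bias of an expected conditional covariance, as in Shah and Peters (2020).

Section 2 defines the models. Section 3 gives the algorithm, its guarantee, the converses and the extension. Sections 4 and 5 discuss the results and conclude. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Linear Parametric Models

An LPM has joint density $\prod_kp_k(x_k\mid t_k)$, and we write $\ell_k=\log p_k$. Fix $\Delta\ge1$ and $\beta\ge3$. Throughout, each node has at most $\Delta$ neighbors and $|w_{ak}|\le\beta$. Hence $|\mathcal B(k)|\le\Delta^2$. Weights may have either sign and may be arbitrarily small.

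Fix also a finite list of exponential families $(\mu,T,\eta)$ with these properties:

- The measure $\mu$ lives on an interval and has at least three support points there.
- The statistic $T$ is continuous and strictly increasing on that interval.
- The link $\eta\in C^2(\mathbb R)$ satisfies $\eta'>0$.
- For each $t$ there is $\kappa>0$ with $\int e^{\eta(t)T(y)+\kappa(|y|+|T(y)|)}\,d\mu(y)<\infty$.

A decreasing link is handled by changing the sign of its argument. The conditions then hold for all seven families used by Mishra and Mitra (2026): exponential, Poisson, Gaussian, binomial, Pascal and the two gamma families.

**Definition 1 (Ordinal-exponential LPM).** The class $\mathcal M_{\rm mix}$ consists of the LPMs in which every edge joins nodes of the following two different types.

- An *ordinal* node takes values in $\{1,\dots,s_k\}$, where $3\le s_k\le\beta$, and $P(X_k\le x\mid t)=\sigma(\gamma_{k,x}-t)$. Its finite cutpoints lie in $[-\beta,\beta]$ and are at least $1/\beta$ apart.
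- An *exponential-family* node has $\mu$-density proportional to $\exp\{\eta(t-\gamma_k)T(y)\}$, for a family in the list and an intercept $|\gamma_k|\le\beta$. A root may instead have any law whose density with respect to such a law lies in $[1/\beta,\beta]$.

The type and family of each node are known. The graph, weights, cutpoints, intercepts and root laws are not.

**Definition 2 (Monotone LPM).** Fix $\beta'\ge1$. The class $\mathcal M_{\rm mon}$ consists of the LPMs with triangle-free skeleton in which $X_k\in\{1,\dots,s_k\}$, with $2\le s_k\le\beta$, and the unknown kernels are $C^2$ in $t$ with
$$|\ell_k|,\ |\partial_t\ell_k|,\ |\partial_t^2\ell_k|\le\beta',\qquad \partial_t\ell_k(x+1\mid t)-\partial_t\ell_k(x\mid t)\ge1/\beta'\qquad(|t|\le\Delta\beta^2).$$

Graphs in $\mathcal M_{\rm mix}$ are bipartite, so both classes are triangle-free. The letters $c$ and $C$ denote positive constants that depend only on $\Delta,\beta,\beta'$ and the list of families.

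### 2.2 Local Properties

We attach *bins* to each node. For an ordinal node, or a node of $\mathcal M_{\rm mon}$, they are $J_b=\{b\}$ for $b\le\min(3,s_k)$. For an exponential-family node they are disjoint compact intervals $J_1<J_2<J_3$ of positive measure around three fixed support points. We take both $J_b$ and $T(J_b)$ to have diameter at most $h$, a small constant fixed in Lemma 4. Set
$$U_k=\mathbf 1\{X_k>\max J_1\},\qquad m_k=E[U_k\mid X_{-k}],\qquad \chi_{ik}=E\operatorname{Cov}(U_i,U_k\mid X_{-\{i,k\}}).$$

Let $Z_k=1+|X_k|+|T(X_k)|$, where $T$ is the identity at nodes that are not exponential-family nodes. Exponential-family nodes have bounded parents, so $Ee^{cZ_k}\le C$ for all $k$.

Fix a constant $L$, independent of $h$, such that $Z_k\le L$ on the bins and $P(Z_k>L)\le1/(4\Delta^2)$. The *window* of a set $A$ is the event $\Omega(A)=\{Z_k\le L\text{ for all }k\in A\}$. Then
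$$P(\Omega(A))\ge\tfrac12\qquad\text{whenever }|A|\le2\Delta^2.\tag{1}$$

A pair of nodes is *eligible* if its nodes have different types. In $\mathcal M_{\rm mon}$ every pair is eligible.

**Lemma 1.** *The following hold in both classes.*

*(a) If $I$ is a node or an adjacent pair, then on $\Omega(\mathcal B(I))$ every product of bins has probability at least a constant $c_0$ given $X_{-I}$.*

*(b) The function $m_k$ depends on the parents of $k$ only through $t_k$, and it is nondecreasing in $t_k$. If $x,x'\in\Omega(\mathcal B(k))$ agree on $\mathcal B(k)\setminus\mathcal P(k)$, then $|m_k(x)-m_k(x')|\ge c|t_k(x)-t_k(x')|$.*

*(c) If an edge of weight $w$ joins $i$ and $k$, then $|\chi_{ik}|\ge c_1|w|$ for a constant $c_1$. If $k\notin\mathcal B(i)$, then $\chi_{ik}=0$.*

*(d) Let $I$ be a node or an eligible pair. Regard the probability of an event in $X_I$, given $X_{-I}$, as a function of the edge weights. Its first derivatives have norm at most $C$. If every weight moves by at most $\rho$ within $[-\beta,\beta]$, the function changes by at most $C\rho$ in norm, and its first-order Taylor remainder has norm at most $C\rho^2$.*

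*Proof.* See Appendix A.1.

Both classes are closed under setting weights to zero, so Lemma 1 also applies to such pruned models.

### 2.3 Estimation on Small Sets

We observe $n$ independent samples and fix $\delta\in(0,1/2)$. Define
$$\varepsilon=\sqrt{\frac{\log(d/\delta)+\Lambda_n}{n}},\qquad 
\Lambda_n=\begin{cases}0&\text{if all supports are finite,}\\(\log n)^{C}&\text{otherwise.}\end{cases}\tag{2}$$
For disjoint sets $I$ and $R$, let $\Pi_{I\mid R}$ be the vector of probabilities, given $X_R$, of the events determined by the variables $U_k$ and $\mathbf 1\{X_k\in J_b\}$ for $k\in I$.

**Lemma 2.** *Fix $K$ and finitely many Lipschitz functions $\psi$ on unit cubes, and let the constants, including the one in (2), depend on them. With probability at least $1-\delta/2$, all the quantities $E\psi(\Pi_{I\mid R})$ with $|I|\le2$ and $|R|\le K$ are estimated within $\bar\varepsilon=C\varepsilon$. Each estimate takes $O(n\log^Cn)$ operations.*

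*Proof.* See Appendix A.2.

Since the guarantee is simultaneous, the algorithm may choose its sets adaptively.

## 3 Recovery of the Graph

### 3.1 Recovery of Adjacencies

The algorithm maintains a set $S_i\subset\mathcal V\setminus\{i\}$ for each node. Write
$$N(i)=\{i\}\cup S_i\cup\bigcup_{k\in S_i}S_k,\qquad v_i(R)=\|E[U_i\mid X_R]\|^2.$$
A *candidate for $i$* is a set $A$ with $|A|\le\Delta^2$ such that $A\subset(N(i)\cup N(k))\setminus\{i\}$ for some node $k$. When the sets $S_k$ have bounded size, each node has only $O(d)$ candidates.

The family $(S_i)$ is *$\rho$-complete* if each $S_i$ contains every neighbor joined to $i$ by a weight of modulus at least $\rho$. The central step is that a family is complete as soon as no candidate improves prediction.

**Proposition 1.** *There is a constant $\rho_*>0$ such that the following holds in both classes for $0<\rho\le\rho_*$. If*
$$v_i(S_i\cup A)-v_i(S_i)\le\rho^8\tag{3}$$
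*for every node $i$ and every candidate $A$ for $i$, then **the family $(S_i)$ is $\rho$-complete**.*

*Proof.* See Appendix A.3.

The constant $\rho_*$ does not depend on the depth of the graph or on the sizes of the sets. We use the proposition at one fixed $\rho$. The next lemma then lets us square the resolution repeatedly. Put
$$R_{ij}=(N(i)\cup N(j))\setminus\{i,j\},\qquad \tilde\chi_{ij}=E\operatorname{Cov}(U_i,U_j\mid X_{R_{ij}}).$$

**Lemma 3.** *If $(S_i)$ is $\rho$-complete and $I=\{i,j\}$ is eligible, then, for a constant $C_1$,*
$$\|\Pi_{I\mid R_{ij}}-\Pi_{I\mid\mathcal V\setminus I}\|\le C\rho,\qquad|\tilde\chi_{ij}-\chi_{ij}|\le C_1\rho^2.$$

*Proof.* See Appendix A.4.

### 3.2 Recovery of Orientations and Weights

For a positive $3\times3$ table $Q$, let $\theta(Q)$ be the $2\times2$ matrix of local log-odds-ratios,
$$\theta_{xb}=\log\frac{Q_{x+1,b+1}\,Q_{x,b}}{Q_{x+1,b}\,Q_{x,b+1}},$$
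and let $\varsigma_1\ge\varsigma_2$ be its singular values. For a constant $c_*>0$ define
$$\psi(Q)=\min\Big\{1,\Big(\tfrac{2}{c_0}\min_{x,b}Q_{xb}-1\Big)_+\Big\}\,\big(\varsigma_2-c_*\varsigma_1^2\big),\tag{4}$$
with $\psi=0$ wherever the first factor vanishes. This function is Lipschitz on $[0,1]^9$.

**Lemma 4.** *The constants $h$ and $c_*$ can be chosen so that the following holds in $\mathcal M_{\rm mix}$. Let an edge of weight $w$ join an ordinal node $i$ and an exponential-family node $j$. Let $Q_{xb}=P(X_i=x,\ X_j\in J_b\mid X_{-\{i,j\}})$ for $x,b\le3$. Then*
$$E\psi(Q)\le-cw^2\ \text{ if }i\to j,\qquad E\psi(Q)\ge cw^2\ \text{ if }j\to i.$$

*Proof.* See Appendix A.5.

Thus an edge shows its presence at order $|w|$ and its direction at order $w^2$.

**Algorithm 1.** Hats denote the estimates of Lemma 2. The constants $\rho_0$, $\varepsilon_0$ and $C_3$ are fixed in Appendix A.6. If $\varepsilon>\varepsilon_0$, return the empty graph.

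1. **Grow.** Start with all $S_i$ empty. While some node $i$ has a candidate $A$ with $\hat v_i(S_i\cup A)-\hat v_i(S_i)>\rho_0^8/2$, add $A$ to $S_i$.
2. **Sharpen.** For $r=0,\dots,\lceil\log_2n\rceil$, put $\tau_r=C_1\rho_r^2+\bar\varepsilon$ and $\rho_{r+1}=3\tau_r/c_1$. Estimate $\tilde\chi_{ij}$ for all eligible pairs. Then replace each $S_i$ by the set of $j$ whose estimate exceeds $\tau_r$ in modulus. If some $|S_i|>\Delta^2$, return the empty graph. After the last round, report the pairs $\{i,j\}$ with $j\in S_i$.
3. **Orient.** For each reported pair, with $i$ ordinal, estimate the expectation of (4) for the table conditional on $X_{R_{ij}}$. Declare $j\to i$ if the estimate exceeds $C_3\varepsilon$, and $i\to j$ if it is below $-C_3\varepsilon$. Otherwise leave the pair undirected.
4. **Fit.** Regress each $U_k$ on the declared parents of $k$, using the convex program of Appendix A.6. Set all other entries of $\widehat{\mathbf W}$ to zero.

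**Theorem 1.** *Algorithm 1 uses $O(nd^2\log^Cn)$ operations. For every model in $\mathcal M_{\rm mix}$, with probability at least $1-\delta$:*

1. *Every reported pair is an edge, and **every edge with $|w|\ge C\varepsilon$ is reported**.*
2. *Every declared direction is correct, and **every edge with $|w|\ge C\sqrt\varepsilon$ is oriented**.*
3. *$\max_{a,k}|\hat w_{ak}-w_{ak}|\le C\sqrt\varepsilon$.*

*Proof.* See Appendix A.6.

Here an arithmetic operation or an evaluation of a fixed known function has unit cost. Part 3 gives simultaneous confidence intervals for all direct effects. They shrink uniformly over the class, although the graph is unknown and no signal strength is assumed.

### 3.3 Converses

**Theorem 2.** *Suppose the list contains a family with $T(y)=y$. Let $0<w\le c$, and consider the models in $\mathcal M_{\rm mix}$ whose nonzero weights have modulus at least $w$.*

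1. *A procedure that recovers the skeleton of each such model with probability at least $2/3$ needs $n\ge cw^{-2}\log d$.*
2. *A procedure that recovers the DAG of each such model with probability at least $2/3$ needs $n\ge cw^{-4}\log d$, **even if it is given the skeleton**.*

*Moreover, every estimator has $\max_{a,k}|\hat w_{ak}-w_{ak}|\ge c\min\{1,(\log d/n)^{1/4}\}$ with probability at least $1/3$ under some model in $\mathcal M_{\rm mix}$.*

*Proof.* See Appendix A.7.

Six of the seven families named in Section 2.1 have $T(y)=y$. For finite supports, Theorems 1 and 2 give the sample complexities
$$\Theta(w^{-2}\log d)\ \text{ for the skeleton},\qquad\Theta(w^{-4}\log d)\ \text{ for the DAG}.$$
For infinite supports the same holds whenever $\log d\ge\log^C(1/w)$. In particular, knowing the skeleton saves only a constant factor in the worst-case sample size.

### 3.4 Unknown Families and Binary Nodes

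The first two steps of Algorithm 1 use the model only through Lemmas 1 and 2. They therefore apply even where directions are not identifiable.

**Theorem 3.** *For every model in $\mathcal M_{\rm mon}$, Steps 1 and 2 use $O(nd^2\log^Cn)$ operations, and the following hold with probability at least $1-\delta$.*

1. *Every edge with $|w|\ge C\varepsilon$ is reported, and $S_i\subset\mathcal B(i)$ for all $i$.*
2. *For every $i$ and $x$, the empirical probability of $\{X_i=x\}$ given $X_{N(i)\setminus\{i\}}$ is within $C\varepsilon$ in norm of $P(X_i=x\mid X_{-i})$.*

*Proof.* See Appendix A.8.

Networks whose edges join consecutive layers are triangle-free. The theorem thus learns all full conditionals of a fully observed, bounded-degree, layered sigmoid belief network from $O(\log d)$ samples at any fixed accuracy, without knowing the layers.

## 4 Discussion

The linear predictor is what makes the running time possible. Suppose that $t_k$ could be an arbitrary function of the parents. Take independent uniform four-category roots and $t_k=w\prod_{a\in\mathcal P(k)}(-1)^{X_a}$. Finding $\mathcal P(k)$ is then a noisy sparse parity problem, for which statistical-query algorithms need $d^{\Omega(\Delta)}$ resources (Blum et al., 1994). Theorem 1 gives a precise form to the computational advantage that Mishra and Mitra (2026) anticipated for LPMs.

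The results have limits. Optimality refers to $d$, $n$ and $w$, with $\Delta$ and $\beta$ fixed. Our constants are at least doubly exponential in $\Delta$, and we make no claim of practical efficiency. We bound the number of children as well as the number of parents, assume monotone sufficient statistics, and require root laws comparable to a member of their family. Triangles are excluded because conditioning on a common child can cancel the dependence along an edge.

## 5 Conclusions

Bounded-degree ordinal-exponential LPMs can be learned in near-quadratic time without a skeleton, faithfulness or a minimum edge strength. Adjacencies are resolved at the square-root rate, while directions and weights are resolved at the fourth-root rate. Neither rate can be improved over the class. It remains open whether the same running time is possible with triangles or with unbounded out-degree.

## Appendix A. Proofs

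For an ordered-logit node write $F_x=\sigma(\gamma_x-t)$, with $F_0=0$ and $F_s=1$. Since $\partial_tF_x=-F_x(1-F_x)$,
$$\partial_t\log(F_x-F_{x'})=F_x+F_{x'}-1\quad(x>x'),\qquad\text{so}\qquad\partial_t\ell(x\mid t)=F_x+F_{x-1}-1.\tag{5}$$
Hence $|\partial_t\ell|\le1$, $|\partial_t^2\ell|\le1$ and $p(x\mid t)\ge ce^{-|t|}$.

We often use the identity
$$\operatorname{Cov}(f(X),g(X))=\tfrac12E\big[(f(X)-f(X'))(g(X)-g(X'))\big]\tag{6}$$
for an independent copy $X'$ of $X$, together with its conditional version.

### A.1 Proof of Lemma 1

Given $X_{-I}$, the density of $X_I$ is proportional to the product of the kernels of the nodes of $I$ and of their children. In $\mathcal M_{\rm mon}$, all the bounds on kernels used below are part of Definition 2. We verify them in $\mathcal M_{\rm mix}$.

**(a)** The kernels of the nodes of $I$ multiply to a probability density in $X_I$. On the window it gives mass at least $c$ to each product of bins. Also on the window, the kernel of each remaining child is at most $C$ for all $X_I$, and at least $c$ when $X_I$ lies in the bins. This proves (a). For a single node $k$, the same argument applies when $t_k$ is replaced by any number between two values that it attains on the window.

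**(b)** There are no triangles, so a parent of $k$ does not enter the kernel of any child of $k$. It therefore enters $m_k$ only through $t_k$, and
$$\partial m_k/\partial t_k=\operatorname{Cov}\big(U_k,\ \partial_t\ell_k(X_k\mid t_k)\ \big|\ X_{-k}\big).$$
The score $\partial_t\ell_k$ is nondecreasing in $X_k$. For an ordinal node this follows from (5). For an exponential-family node the score is $\eta'T(X_k)$ plus a term free of $X_k$. For bounded $t_k$, it increases by at least $c$ from $J_1$ to $J_2$. By (6) and (a), the covariance is nonnegative everywhere and at least $c$ in the required range.

**(c)** Suppose $i\to k$. Then $\operatorname{Cov}(U_i,U_k\mid X_{-\{i,k\}})=\operatorname{Cov}(U_i,m_k\mid X_{-\{i,k\}})$. By (6) and (b), this covariance has the sign of $w$ everywhere. By (a) and (b), its modulus is at least $c|w|$ on $\Omega(\mathcal B(\{i,k\}))$. Now apply (1).

If $k\notin\mathcal B(i)$, no factor of the density contains both variables, so they are independent given the rest.

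**(d)** Only boundedly many weights are involved. Let $Z$ be the maximum of $1$ and the $Z_k$ with $k\in\mathcal B(I)$, and let $Z_I=\max_{i\in I}Z_i$. The first and second derivatives of the unnormalized log-density with respect to the weights are bounded by $C(Z+Z_I)$ and $C(Z+Z_I)^2$. The first two derivatives of the conditional probability are sums of joint cumulants of an indicator and these quantities. They are therefore bounded by $C(Z^2+E[Z_I^2\mid X_{-I}])$, where the conditional law is taken at the weights in question.

At most one node $j\in I$ is an exponential-family node. Its children are ordinal, so the product of their kernels is at most $1$. That product is at least $ce^{-CZ}$ when $X_j\in J_1$. Thus the law of $X_j$ given $X_{-j}$ has density at most $Ce^{CZ}$ with respect to its own kernel. It follows that $E[e^{cZ_j}\mid X_{-j}]\le Ce^{CZ}$, and hence $E[Z_j^2\mid X_{-I}]\le CZ^2$.

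Both derivatives are consequently at most $CZ^2$, uniformly over weights in $[-\beta,\beta]$. The exponential moments justify differentiating under the integral and give $\|Z^2\|\le C$. Taylor's theorem completes the proof. ∎

### A.2 Proof of Lemma 2

**Finite supports.** Every kernel is bounded below, so each value of $X_R$ has probability at least $c$. By Hoeffding's inequality and a union bound, all empirical frequencies on at most $K+2$ nodes are within $C\varepsilon$ of their expectations. The empirical conditional probabilities and the plug-in estimates of $E\psi$ inherit this accuracy.

**General supports.** Let $f(X_R)$ be one coordinate of $\Pi_{I\mid R}$. We first show that $f$ is uniformly analytic.

Fix the ordinal coordinates of $X_R$. Treat the numbers $X_k$ and $T(X_k)$, for the exponential-family nodes $k\in R$, as free coordinates of a vector $u\in\mathbb R^m$, where $m\le2K$. Then $f=H_1(u)/H(u)$. Here $H$ integrates the product of all kernels over the variables outside $R$, and $H_1$ is the same integral restricted to the event. The densities of roots in $R$ cancel and are omitted.

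At most $K(\Delta+1)$ factors involve $u$. Each is either the exponential of a coordinate of $u$ times a bounded coefficient, or an ordered-logit kernel. By (5), the logarithm of an ordered-logit kernel extends holomorphically to $|\operatorname{Im}t|\le1$ with derivative at most $3$ in modulus, because $|\sigma|\le1$ on that strip.

So there is a constant $\kappa>0$ such that adding imaginary parts of size at most $\kappa$ to the coordinates of $u$ multiplies the integrand by $e^\zeta$ with $|\zeta|\le1/2$. Since $\operatorname{Re}e^\zeta\ge1/2$ and $|e^\zeta|\le2$, the function $f$ is holomorphic and bounded by $4$ on this product of strips.

With probability at least $1-n^{-2}$, the vector $u$ lies in the box $[-C\log n,C\log n]^m$. The Chebyshev coefficient of $f$ on this box with multi-index $\alpha$ is at most $C(1+c/\log n)^{-|\alpha|}$ in modulus. Truncation at degree $C\log^2n$ in each coordinate therefore has uniform error at most $1/n$.

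Let $\mathcal S$ be the space of functions that are polynomials of this degree on the box, separately for each ordinal configuration, and zero outside it. Its dimension is $D\le C(\log n)^{4K}$. It contains a function $f^*$ with $|f^*-f|\le1$ and $\|f^*-f\|\le2/n$.

Regress the indicator of the event on $\mathcal S$ by least squares, using half the sample. Clip the fit to $[0,1]$ to obtain $\hat f$. Write $\|\cdot\|_n$ for the empirical norm on that half. Each of the following holds with probability at least $1-\delta'$.

- By Bernstein's inequality, $\|f^*-f\|_n^2\le C\log(2/\delta')/n$.
- The projection of the regression noise on $\mathcal S$ has squared empirical norm at most $C(D+\log(1/\delta'))/n$. This follows from Hoeffding's inequality on a $1/2$-net of the unit sphere, conditionally on the design.
- Every clipped member $g$ of the $D$-dimensional linear space $\mathcal S$ satisfies $\|g-f\|\le2\|g-f\|_n+C\sqrt{(D\log n+\log(1/\delta'))/n}$ (Györfi et al., 2002, Theorems 9.4, 9.5 and 11.2).

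The first two statements bound $\|\hat f-f\|_n$, and the third transfers the bound to the population norm. Taking $\delta'=\delta/(Cd^{K+2})$ gives $\|\hat f-f\|\le C\varepsilon$ for all sets and events at once.

Finally, average $\psi(\widehat\Pi_{I\mid R})$ over the other half of the sample and apply Hoeffding's inequality with the same union bound. Each estimate costs $O(nD^2+D^3)$ operations. ∎

### A.3 Proof of Proposition 1

Call an edge *strong* if its weight has modulus at least $\rho$, and *weak* otherwise. We use induction in reverse topological order. Fix $i$, and assume that $S_k$ contains all strong neighbors of $k$ for every proper descendant $k$ of $i$. No constant below depends on $\rho$ or on the sets.

If $A$ is a candidate for $i$ and $S_i\subset R\subset S_i\cup A$, then (3) and the Pythagorean theorem give
$$\Big|E\big[(U_i-E[U_i\mid X_R])\,\varphi(X_{S_i\cup A})\big]\Big|\le\rho^4\|\varphi\|\qquad\text{for all }\varphi\in L^2.\tag{7}$$

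**Step 1: every child outside $S_i$ has weight $O(\rho)$.** Let $k\notin S_i$ be a child whose weight $w=w_{ik}$ is strong. Let $\tilde m_k$ be $m_k$ computed with all weak weights set to zero, and let $B$ be the blanket of $k$ in this pruned graph.

The set $B$ consists of strong neighbors of $k$ and strong parents of its strong children. By induction $B\subset N(k)$. Also $i\in B$, so $(B\setminus\{i\})\cup\{k\}$ is a candidate for $i$. By Lemma 1(d), $\|m_k-\tilde m_k\|\le C\rho$.

Put $R=(S_i\cup B)\setminus\{i\}$ and $\xi=U_i-E[U_i\mid X_R]$. Since $k\notin R$, we have $E[\xi U_k]=E[\xi m_k]$. Hence (7) gives
$$\big|E\operatorname{Cov}(U_i,\tilde m_k\mid X_R)\big|=|E[\xi\tilde m_k]|\le\rho^4+C\rho.$$
Given $X_R$, the function $\tilde m_k$ depends only on $X_i$ and is monotone in it. By (6) and Lemma 1(b),
$$\operatorname{sign}(w)\operatorname{Cov}(U_i,\tilde m_k\mid X_R)\ge c|w|\,\mathbf 1_{\Omega(B\setminus\{i\})}\,P(X_i\in J_1\mid X_R)\,P(X_i\in J_2\mid X_R).$$
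Let $\Omega=\Omega((\mathcal B(i)\cup B)\setminus\{i\})$. By Lemma 1(a), the right side is at least $c|w|P(\Omega\mid X_R)^2$. Its expectation is at least $c|w|/4$, by Jensen's inequality and (1). Therefore $|w|\le C\rho$.

**Step 2: every parent outside $S_i$ has weight $O(\rho)$.** Let $A_0$ be the set of strong parents, other than $i$, of those children of $i$ that lie in $S_i$. By induction $A_0\subset N(i)$, and $|A_0|\le\Delta(\Delta-1)$. From now on put $R=S_i\cup A_0$.

Let $M=\mathcal P(i)\setminus S_i$, which we may assume nonempty. There are no triangles, so $M\cap R=\emptyset$. Put
$$t=\sum_{a\in M}w_{ai}X_a,\qquad\omega=\max_{a\in M}|w_{ai}|.$$

Form $\tilde m$ from $m_i$ by setting two groups of weights to zero:

- the weights from $i$ to its children outside $S_i$;
- the weak weights from nodes other than $i$ into children of $i$.

By Step 1 and Lemma 1(d), $\|m_i-\tilde m\|\le C\rho$. The function $\tilde m$ depends only on $(X_R,t)$ and is nondecreasing in $t$.

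For each $a\in M$ the set $A_0\cup\{a\}$ is a candidate. Applying (7) to each $X_a$ gives $|E\operatorname{Cov}(m_i,t\mid X_R)|\le C\rho^4\omega$. Since $\|t\|\le C\omega$,
$$E\operatorname{Cov}(\tilde m,t\mid X_R)\le C\rho\omega.\tag{8}$$

For a lower bound, let $a\in M$ attain $\omega$, and now let $\Omega=\Omega(\mathcal B(i)\cup\mathcal B(a))$. Draw two independent copies $X,X'$ of the whole vector given $X_R$. By (6) and Lemma 1(b),
$$E\operatorname{Cov}(\tilde m,t\mid X_R)\ge cE\big[(t-t')^2\,\mathbf 1\{X\in\Omega,\ X'\in\Omega\}\big].$$

Condition on $X'$ and $X_{-a}$. Exactly one real value of $X_a$ makes $t=t'$, and at least one of the bins $J_1,J_2$ is at distance at least $c$ from that value. If $X_{-a}$ meets the constraints of $\Omega$, then by Lemma 1(a) the variable $X_a$ falls in that bin with probability at least $c_0$, and in that case $X\in\Omega$. The last display is therefore at least
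$$c\omega^2P(X\in\Omega,\ X'\in\Omega)=c\omega^2E\big[P(\Omega\mid X_R)^2\big]\ge c\omega^2/4.$$
Comparison with (8) gives $\omega\le C\rho$.

Steps 1 and 2 lose a constant factor, which would compound over the depth of the graph. The remaining steps remove this loss.

**Step 3: the set $S_i$ predicts $m_i$ within $O(\rho^2)$.** Call an edge *small* if it was set to zero in Step 2 or runs from $M$ to $i$. Every small edge has weight $O(\rho)$. Let $m^0$ be $m_i$ with all small weights set to zero. Let $g_e$ be the derivative of $m_i$ at that point with respect to the small weight $w_e$. By Lemma 1(d),
$$m_i=m^0+\sum_{e\text{ small}}w_eg_e+r,\qquad\|g_e\|\le C,\qquad\|r\|\le C\rho^2.\tag{9}$$

The function $m^0$ depends only on $X_R$. To find the arguments of $g_e$, vary $w_e$ while the other small weights stay at zero. Then $m_i$, and hence $g_e$, depends only on $X_{R\cup A_e}$, where:

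- $A_e=\{a\}$ if $e$ leaves a node $a\ne i$;
- $A_e$ consists of $k$ and its strong parents other than $i$ if $e=(i,k)$.

In the second case $A_e\subset N(k)$ by induction, and $|A_e|\le\Delta$. In both cases $A_0\cup A_e$ is a candidate for $i$.

Let $\zeta=m_i-E[U_i\mid X_{S_i}]$. Apply (7), with $S_i$ as the conditioning set, to $m^0$ and to each $g_e$. Then (9) gives
$$\|\zeta\|^2=E[\zeta m_i]\le C\rho^4+C\rho^2\|\zeta\|,$$
so $\|\zeta\|\le C\rho^2$.

**Step 4: closing the induction.** Let $k\notin S_i$ be any neighbor of $i$, joined to it by weight $w$. The variable $U_k-E[U_k\mid X_{-\{i,k\}}]$ is a function of $X_{-i}$, is bounded by $1$, and is orthogonal to all functions of $X_{S_i}$. Hence
$$\chi_{ik}=E\big[\zeta\,(U_k-E[U_k\mid X_{-\{i,k\}}])\big].$$
Lemma 1(c) gives $c_1|w|\le\|\zeta\|\le C\rho^2$. If $\rho_*$ is small enough, this forces $|w|<\rho$. So $S_i$ contains every strong neighbor of $i$. ∎

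### A.4 Proof of Lemma 3

Set all weights of modulus below $\rho$ to zero. By completeness, the blanket of $I$ in the pruned graph lies in $R_{ij}$. By Lemma 1(d), $\Pi_{I\mid\mathcal V\setminus I}$ is then within $C\rho$ of a function of $X_{R_{ij}}$. Its conditional expectation $\Pi_{I\mid R_{ij}}$ is at least as close, which proves the first bound.

By the law of total covariance,
$$\tilde\chi_{ij}-\chi_{ij}=E\prod_{k\in I}\big(E[U_k\mid X_{-I}]-E[U_k\mid X_{R_{ij}}]\big).$$
The Cauchy–Schwarz inequality gives the second bound. ∎

### A.5 Proof of Lemma 4

The bins shrink within three fixed disjoint compact intervals. The constants in this proof, apart from $c_0$, do not depend on $h$.

Given $X_{-\{i,j\}}$, the density of $(X_i,X_j)$ has the form $f(x)g(y)e^{\lambda_x(y)}$, where
$$\lambda_x(y)=\eta(t_0+wx)T(y)\ \text{ if }i\to j,\qquad\lambda_x(y)=\ell_i(x\mid t_0+wy)\ \text{ if }j\to i.$$
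The offset $t_0$ is bounded in the first case. In the second case it is bounded on $\Omega=\Omega(\mathcal B(\{i,j\}))$.

Fix $X_{-\{i,j\}}$. Let $Y_1,Y_2,Y_3$ be independent, with $Y_b$ distributed as $X_j$ given also $X_i=2$ and $X_j\in J_b$. Then $Q_{xb}$ equals a function of $x$, times a function of $b$, times $E\,e^{(\lambda_x-\lambda_2)(Y_b)}$.

The function $\lambda_x-\lambda_2$ oscillates by at most $C|w|h$ on each bin. By Jensen's inequality and Hoeffding's lemma, the logarithm of the last expectation is $E(\lambda_x-\lambda_2)(Y_b)+O(w^2h^2)$. With $D_x=\lambda_{x+1}-\lambda_x$, this gives
$$\theta(Q)=\theta^\circ+O(w^2h^2),\qquad\theta^\circ_{xb}=ED_x(Y_{b+1})-ED_x(Y_b).\tag{10}$$
In both cases the entries of $\theta^\circ$ are $O(|w|)$, for every value of $X_{-\{i,j\}}$.

If $i\to j$, then
$$\theta^\circ_{xb}=\big[\eta(t_0+w(x+1))-\eta(t_0+wx)\big]\,\big[ET(Y_{b+1})-ET(Y_b)\big].$$
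This matrix has rank one, and its entries have modulus at least $c|w|$.

If $j\to i$, then $\det\theta^\circ$ equals the $3\times3$ determinant with rows $(1,ED_1(Y_b),ED_2(Y_b))$. Multilinearity and independence give
$$\det\theta^\circ=E\int_{Y_1}^{Y_2}\!\int_{Y_2}^{Y_3}\big[D_1'(u)D_2'(v)-D_2'(u)D_1'(v)\big]\,dv\,du.$$
By (5), $D_1'=wF_2$ and $D_2'=w(F_3-F_1)$, evaluated at $t=t_0+wy$. Their ratio $q=(F_3-F_1)/F_2$ satisfies
$$\partial_t\log q=F_3-F_2+F_1>0.$$
The integrand equals $D_1'(u)D_1'(v)\,[q(t_0+wv)-q(t_0+wu)]$. It has the sign of $w$, and on $\Omega$ its modulus is at least $c|w|^3(v-u)$. Hence $|\det\theta^\circ|\ge c|w|^3$ on $\Omega$. The smaller singular value of $\theta^\circ$ is then at least $cw^2$.

Singular values are Lipschitz in the matrix. So (10) gives constants $c_2,C_2$ such that, for all small $h$:

- in both cases, $\varsigma_1\le C_2|w|$ everywhere;
- if $i\to j$, then $\varsigma_1\ge c_2|w|$ and $\varsigma_2\le C_2h^2w^2$ everywhere;
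- if $j\to i$, then $\varsigma_2\ge c_2w^2$ on $\Omega$.

The first factor in (4) lies in $[0,1]$. By Lemma 1(a) it equals $1$ on $\Omega$, and $P(\Omega)\ge1/2$. Take $c_*=c_2/(4C_2^2)$.

If $j\to i$, then $E\psi(Q)\ge c_2w^2/2-c_*C_2^2w^2=c_2w^2/4$. If $i\to j$, then $E\psi(Q)\le(C_2h^2-c_*c_2^2/2)w^2$. Fixing $h$ small enough completes the proof. ∎

### A.6 Proof of Theorem 1

Fix $\rho_0=\min\{\rho_*,\ c_1/(6C_1),\ 1\}$ and put $K_0=2\Delta^2\rho_0^{-8}$. Apply Lemma 2 with $K=2(K_0+1)^2$ to the Lipschitz functions that define $v_i$, $\tilde\chi_{ij}$ and (4).

Choose $\varepsilon_0$ small enough that $\varepsilon\le\varepsilon_0$ implies $\bar\varepsilon\le\min\{\rho_0^8/4,\ c_1\rho_0/6\}$. If $\varepsilon>\varepsilon_0$, the theorem holds for large $C$ because all weights are at most $\beta$ in modulus. Assume now that $\varepsilon\le\varepsilon_0$, and work on the event of Lemma 2.

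**Growing.** The estimates $\hat v_i$ lie in $[0,1]$, and each addition to $S_i$ raises $\hat v_i(S_i)$ by more than $\rho_0^8/2$. Hence $|S_i|\le K_0$ throughout. At termination, every candidate has true gain at most $\rho_0^8/2+2\bar\varepsilon\le\rho_0^8$. By Proposition 1 the family is $\rho_0$-complete.

**Sharpening.** Suppose the family is $\rho_r$-complete. By Lemma 3, each estimate is within $\tau_r$ of $\chi_{ij}$. Nodes of different types have no common child. Lemma 1(c) therefore shows that only true edges are kept, and that the new family is $\rho_{r+1}$-complete.

By induction, $\rho_r\le\rho_0$ and $\rho_{r+1}\le\rho_r/2+3\bar\varepsilon/c_1$. The final resolution is at most $1/n+6\bar\varepsilon/c_1\le C\varepsilon$. This proves part 1.

**Orienting.** The final family is $C\varepsilon$-complete and $\psi$ is Lipschitz. By Lemmas 2 and 3, there is a constant $C_3$ such that each estimate in Step 3 is within $C_3\varepsilon$ of the quantity $E\psi(Q)$ in Lemma 4. That lemma shows that no declared direction is wrong. It also shows that a direction is declared whenever $cw^2>2C_3\varepsilon$. This proves part 2.

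**Fitting.** Let $A\ne\emptyset$ be the declared parent set of $k$. Then $A\subset\mathcal P(k)$, and every omitted parent has weight $O(\sqrt\varepsilon)$.

We have $P(U_k=1\mid X_{\mathcal P(k)})=G(t_k-\gamma)$ for a known function $G$ with continuous positive derivative. For an ordinal node, $G=\sigma$ and $\gamma=\gamma_{k,1}$. For an exponential-family node, $G'=\eta'\operatorname{Cov}(U_k,T(X_k))$ under the corresponding member of the family, and $\gamma=\gamma_k$.

Let $z=(1,X_A)$ and $\vartheta^*=(-\gamma,(w_{ak})_{a\in A})$. Step 4 minimizes, over $\vartheta\in[-\beta,\beta]^{|A|+1}$, the sample mean of
$$\mathbf 1_{\Omega(A)}\Big(\int_0^{\vartheta^{\mathsf T}z}G(u)\,du-U_k\,\vartheta^{\mathsf T}z\Big).$$

For any vector $u=(u_0,(u_a)_{a\in A})$, the two-bin argument in Step 2 of Appendix A.3 gives $E[\mathbf 1_{\Omega(A)}(u^{\mathsf T}z)^2]\ge c\max_au_a^2$. By (1), the same expectation is also at least $\frac12(|u_0|-C\max_a|u_a|)_+^2$. So $E[\mathbf 1_{\Omega(A)}zz^{\mathsf T}]$ has smallest eigenvalue at least $c$. The expected gradient at $\vartheta^*$ is $O(\sqrt\varepsilon)$, because $G$ is Lipschitz on the relevant range.

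Apply Hoeffding's inequality to the entries of this matrix and this gradient, for all of the at most $2^\Delta d$ pairs $(k,A)$ with $A\subset\mathcal P(k)$. Decrease $\varepsilon_0$ if necessary. With probability at least $1-\delta/2$, every empirical objective is $c$-strongly convex and has gradient $O(\sqrt\varepsilon)$ at $\vartheta^*$. Its minimizer is then within $C\sqrt\varepsilon$ of $\vartheta^*$. Projected gradient descent finds the minimizer within $1/n$ in $O(\log n)$ iterations. The entries set to zero have error $O(\sqrt\varepsilon)$ by part 2. This proves part 3.

**Running time.** In Step 1, keep a queue that initially holds all ordered pairs $(i,k)$. Processing a pair means testing the boundedly many candidates inside $N(i)\cup N(k)$.

After each addition, scan all nodes. For every node $k$ whose $S_k$ or $N(k)$ has grown, return all pairs containing $k$ to the queue. When the queue is empty, no candidate passes the test.

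These sets only grow and have bounded size, so each node triggers $O(1)$ such returns. There are $O(d)$ additions, and each scan costs $O(d)$. Step 1 thus needs $O(d^2)$ estimates. Step 2 needs $O(d^2\log n)$ estimates, and Steps 3 and 4 solve $O(d)$ problems of bounded dimension. Lemma 2 gives the stated total. ∎

### A.7 Proof of Theorem 2

Let $\mu_0$ be the member of the family with natural parameter $\eta(0)$, and let $\bar y$ be its mean. Let $P_0$ be the product of the uniform law on $\{1,2,3\}$ with $\mu_0$. Put
$$u=w\max\Big\{1,\frac{2}{3\eta'(0)}\Big\},\qquad v=\tfrac32\eta'(0)\,u,$$
so that both numbers lie in $[w,Cw]$. Consider two models on a pair $(X,Y)$.

- Under $P_\to$, the variable $X$ is uniform and $Y$ given $X=x$ has natural parameter $\eta(u(x-2))$.
- Under $P_\leftarrow$, the variable $Y$ has law $\mu_0$ and $X$ given $Y$ is ordered logit with weight $v$ and cutpoints $v\bar y\mp\log2$.

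Both lie in $\mathcal M_{\rm mix}$ for small $w$. At $y=\bar y$ the ordered logit is uniform, and by (5) its score is $\frac23(x-2)$. Taylor expansion gives
$$\log\frac{dP_\to}{dP_0}=\eta'(0)u\,(x-2)(y-\bar y)+O\big(w^2(1+|y|)\big),$$
$$\log\frac{dP_\leftarrow}{dP_0}=\tfrac23v\,(x-2)(y-\bar y)+O\big(w^2(1+y^2)\big).$$
The leading terms coincide, and both logarithms are $O(w(1+|y|))$. Since $\mu_0$ has an exponential moment, for small $w$ the chi-squared divergences satisfy
$$\chi^2(P_\to\Vert P_0)\le Cw^2,\qquad\chi^2(P_\leftarrow\Vert P_\to)\le Cw^4\int(1+y^2)^2e^{Cw(1+|y|)}\,d\mu_0\le Cw^4.$$

Take $m=\lfloor d/2\rfloor$ independent pairs, and one isolated node if $d$ is odd. Under the null model every pair has law $P$. Under the $k$th alternative, pair $k$ has law $P'$ instead.

Under the null, the likelihood ratios of the $m$ alternatives are independent with mean one. The uniform mixture of the $n$-sample alternatives therefore has divergence
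$$\frac{(1+\chi^2(P'\Vert P))^n-1}{m}$$
from the null.

If a procedure distinguishes the null from every alternative with success probability at least $2/3$, the total variation distance is at least $1/3$. The divergence is then at least $4/9$, so
$$n\,\chi^2(P'\Vert P)\ge\log(1+4m/9)\ge c\log d.$$
The choice $(P,P')=(P_0,P_\to)$ proves part 1. The choice $(P,P')=(P_\to,P_\leftarrow)$ keeps the skeleton fixed and proves part 2.

In the second construction, each alternative differs from the null by at least $w$ in some entry of $\mathbf W$. An estimator with error below $w/2$ would distinguish them. Taking $w=c\min\{1,(\log d/n)^{1/4}\}$ proves the last claim. ∎

### A.8 Proof of Theorem 3

Lemmas 1–3 and Proposition 1 hold in $\mathcal M_{\rm mon}$. The arguments of Appendix A.6 for growing, sharpening and running time therefore apply, with one change. An eligible pair may now share a child, so Lemma 1(c) gives only $S_i\subset\mathcal B(i)$ after each round. The bound $|S_i|\le\Delta^2$ still holds, and the final family is $C\varepsilon$-complete. This proves part 1.

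Set all weights of modulus below $C\varepsilon$ to zero. The blanket of $i$ in the pruned graph lies in $N(i)\setminus\{i\}$. By Lemma 1(d), $P(X_i=x\mid X_{-i})$ is within $C\varepsilon$ in norm of $P(X_i=x\mid X_{N(i)\setminus\{i\}})$. The finite-support case of Appendix A.2 estimates the latter within $C\varepsilon$. ∎
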